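\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Wtwo}{\mathcal{W}_2}
\newcommand{\inputs}{\mathcal{X}}
\newcommand{\Poly}{\mathcal{P}_r}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Functional Gaussian Approximation\\ for Wide Polynomial Networks}
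\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow neural network with Gaussian parameters is close to a Gaussian process once its width $m$ is large. For polynomial activations, Wiederhold, Ayday and Ghoshdastidar bounded the quadratic Wasserstein distance between the two, in the supremum norm on a compact set, by an explicit multiple of $m^{-1/2}$. Their proof passes to the limit in a finite-sample bound along finer and finer grids. We give a direct proof that fits on a page. After writing a neuron in orthonormal coordinates, we couple the network and its limit by one formula. The inequality $\abs{\sqrt s-1}\le\abs{s-1}$ bounds the squared error at each input by the variance of a sample mean, and Cauchy--Schwarz gives the supremum. The constant improves as well: for degree $r$ and input dimension $d$, the factor $\sqrt2\,(r+1)^d$ becomes $\binom{r+d}{d}^{1/2}$.
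\end{abstract}

\noindent\textbf{Keywords:} neural network Gaussian process, polynomial activation, coupling, Wasserstein distance

\section{Introduction}

Since the work of \citet{Neal1996}, it has been known that a one-hidden-layer network with random parameters tends to a Gaussian process (GP) as neurons are added. This limit, the neural network Gaussian process (NNGP), also exists for deep networks \citep{Lee2018,Matthews2018}, and it turns questions about a network into questions about a kernel. To use it at a finite width $m$, one needs an error bound. The available bounds concern either finitely many evaluations of the network or the whole random function. Table~\ref{tab:related} lists those nearest to this paper, with the tools behind them.

\begin{table}[tb]
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result} & \textbf{Inputs} & \textbf{Metric} & \textbf{Rate} & \textbf{Main tools}\\
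\midrule
\citet{BT2024} & finite & $\Wtwo$ & $m^{-1/2}$ & coupling, matrix perturbation\\
\citet{CP2025} & finite$^*$ & $\Wtwo$ & $m^{-1}$ & entropy, Talagrand's inequality\\
\midrule
\citet{EMS2021} & sphere & $\mathcal W_1(\mathcal C^0)$ & $m^{-1/6}$ & embedding, Wasserstein CLT\\
\citet{Klukowski2022} & sphere & $\Wtwo(L^2)$ & $m^{-1/2}$ & spherical harmonics, Stein kernels\\
\citet{WAG2026} & compact & $\Wtwo(\mathcal C^0)$ & $m^{-1/2}$ & finite-sample bound, grid refinement\\
This paper (Thm.~\ref{thm:main}) & compact & $\Wtwo(\mathcal C^0)$ & $m^{-1/2}$ & coupling, Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\caption{Finite-sample bounds (top) and functional bounds for shallow networks with a general polynomial activation (bottom). The star marks a non-degeneracy condition on the kernel. The two results on the sphere use different weight distributions from ours.}
\label{tab:related}
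\end{table}

\paragraph{Finite-Sample Convergence.}
Given the hidden parameters, the outputs of the network at $n$ inputs form a Gaussian vector with a random covariance. \citet{BT2024} couple this vector to its limit by applying the square roots of the two covariances to the same standard Gaussian vector. They compare the square roots by a matrix inequality of \citet{vHA1980} and obtain the rate $m^{-1/2}$. For non-degenerate kernels, finer arguments give $m^{-1}$ \citep{Trevisan2023,CP2025}. In all these results the constants depend on the chosen inputs.

\paragraph{Functional Convergence.}
\citet{EMS2021} observed that a polynomial network is a linear image of a sum of independent vectors in a finite-dimensional space. They whiten these vectors and apply the Wasserstein central limit theorem (CLT) of \citet{Bonis2020}. \citet{Klukowski2022} instead expands in spherical harmonics and constructs a Stein kernel. Both work on the sphere. \citet{Favaro2025} treat deep networks on a ball, at slower rates.

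The subject of this paper is Theorem~2 of \citet{WAG2026}, which gives the rate $m^{-1/2}$ in the supremum norm on a hyperrectangle, with an explicit constant. Its proof adapts the bound of \citet{BT2024} and makes it uniform over a sequence of grids. On each grid, an optimal coupling is extended to the whole processes by disintegration. The supremum norm is reduced to the $L^2$ norm by a Legendre expansion, and the $L^2$ norm to the grid values by a discretization estimate. The remainder is removed in the limit, using H\"older bounds and the Kolmogorov--Chentsov theorem.

\begin{tcolorbox}[colback=blue!8,colframe=blue!8,boxrule=0pt]
The rate alone can also be obtained by combining a finite-dimensional embedding with the theorem of \citet{Bonis2020} or of \citet{CP2025}. That leaves the main estimate inside a substantial cited result and gives a different constant. Our aim is a short proof of the full statement, constant included, that quotes no approximation theorem.
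\end{tcolorbox}

\paragraph{Contribution.}
We prove the theorem of \citet{WAG2026} with a smaller constant and without their non-degeneracy assumption. The proof uses one elementary fact twice: a random polynomial has an expansion with orthonormal random coefficients. Applied to a neuron, this makes the limiting covariance the identity, so that comparing square roots is a scalar problem. Applied to the coupling error, it turns a bound at each input into a bound on the supremum. We need no finite-sample theorem, matrix perturbation inequality, optimal coupling, orthogonal polynomials, discretization estimate or path regularity. A single grid appears, only to express the constant in its original form.

The ingredients have precedents. The finite-dimensional reduction and the whitening appear in \citet{EMS2021}, and the square-root coupling is the one used by \citet{BT2024}. The fourth-moment estimate and the exchange of two Gram matrices, which identify the constant, follow \citet{WAG2026}. The supremum bound is the standard Cauchy--Schwarz estimate for a reproducing kernel. What we add is the arrangement that makes the remaining machinery unnecessary.

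Section~\ref{sec:prelim} describes the model and the quantities in the constant. Section~\ref{sec:functional} states the theorem and deduces it from three short lemmas, proved in Appendix~\ref{app:proofs}. Section~\ref{sec:discussion} comments on sharpness and scope.

\section{Preliminaries and notes on the constant}\label{sec:prelim}

\paragraph{Notation.}
The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. A positive semi-definite matrix $S$ has positive semi-definite square root $\sqrt S$, and $\lambda^+(S)$ is its least nonzero eigenvalue. For a finite set $\inputs$, we put $h[\inputs]=(h(y))_{y\in\inputs}$ and $K[\inputs]=(K(y,y'))_{y,y'\in\inputs}$. Let $\Poly$ be the space of real polynomials on $\R^d$ of total degree at most $r$. Counting monomials gives
\[
  R:=\dim\Poly=\binom{r+d}{d}\le(r+1)^d .
\]
Throughout, $I\subset\R^d$ is a hyperrectangle, that is, a product of $d$ compact intervals of positive length.

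\subsection{The random network and its Gaussian limit}

\begin{definition}[network and NNGP]\label{def:network}
Let $\phi$ be a nonzero polynomial of degree $r$, and fix $\sigma_w,\tau_a>0$ and $\sigma_b,\tau_c\ge0$. A \emph{neuron} is the random polynomial
\[
  v(x)=\tau_a\,\phi\bigl(\ip{w}{x}+b\bigr),
  \qquad w\sim\Normal\bigl(0,\tfrac{\sigma_w^2}{d}\Id\bigr),\quad b\sim\Normal(0,\sigma_b^2),
\]
with $w$ and $b$ independent. The \emph{network} of width $m$ is
\[
  f(x)=\frac1{\sqrt m}\sum_{i=1}^m\gamma_i\,v_i(x)+c,
\]
where the $v_i$ are copies of $v$, $\gamma_i\sim\Normal(0,1)$ and $c\sim\Normal(0,\tau_c^2)$, all independent. Put $K(x,y)=\E[v(x)v(y)]$. The \emph{NNGP} is the centred Gaussian process $G$ with covariance $K+\tau_c^2$.
\end{definition}

This is the model of \citet{WAG2026}, whose output weights are $a_i=\tau_a\gamma_i/\sqrt m$. We take $G$ to have continuous paths; such a version is constructed in \eqref{eq:coupling} below.

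\subsection{The quadratic Wasserstein distance}

\begin{definition}[distance in the supremum norm]\label{def:w2}
For random continuous functions $f,G$ on a compact set $T\subset\R^d$,
\[
  \Wtwo^{\mathcal C^0(T)}(f,G)^2=\inf\ \E\Bigl[\sup_{x\in T}\abs{\tilde f(x)-\tilde G(x)}^2\Bigr].
\]
The infimum is over all \emph{couplings}, that is, jointly defined pairs with $\tilde f\overset{d}{=}f$ and $\tilde G\overset{d}{=}G$.
\end{definition}

\subsection{The quantities in the constant}

Choose $A,p\ge0$ with $\abs{\phi(z)}\le A(1+\abs z)^p$ for all $z\in\R$. With $\zeta\sim\Normal(0,1)$, set
\[
  \kappa_I^2:=\max_{x\in I}\Bigl(\tfrac{\sigma_w^2}{d}\norm{x}^2+\sigma_b^2\Bigr),\qquad
  M_{4p}:=\E\bigl[(1+\kappa_I\abs\zeta)^{4p}\bigr],\qquad
  B:=\tau_a^2A^2\sqrt{M_{4p}} .
\]
For $x\in I$, the variable $\ip wx+b$ is centred Gaussian with variance at most $\kappa_I^2$. Hence $\E[v(x)^4]\le B^2$, and by Cauchy--Schwarz,
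\begin{equation}\label{eq:fourth}
  \E\bigl[v(x)^2v(y)^2\bigr]\le B^2\qquad\text{for all }x,y\in I .
\end{equation}

\begin{definition}[midpoint grid and effective-rank constant]\label{def:grid}
Cut each side of $I$ into $k$ equal parts, and let $\inputs_k$ be the set of centres of the resulting $k^d$ cells. For $k>r$, put
\[
  \nu_k:=k^{-d}\,\lambda^+\bigl(K[\inputs_k]\bigr).
\]
An \emph{effective-rank constant} is a number $\nu>0$ such that $\nu_k\ge\nu$ for all sufficiently large $k$.
\end{definition}

Lemma~\ref{lem:constant} shows that $K[\inputs_k]\ne0$, so $\nu_k$ is well defined and positive. The number $\nu$ in the theorem of \citet{WAG2026} is an effective-rank constant in this sense. We prove the bound for every such constant, and Remark~\ref{rem:nu} checks that one exists.

\section{From a Pointwise Bound to Functional Convergence}\label{sec:functional}

\begin{figure}[t]
\[
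  \E\sup_{x\in I}h(x)^2
  \ \overset{\text{Lemma~\ref{lem:white}}}{\le}\
  R\,\sup_{x\in I}\E\bigl[h(x)^2\bigr]
  \ \overset{\text{Lemma~\ref{lem:coupling}}}{\le}\
  \frac Rm\,\sup_{x\in I}\E\bigl[\norm{\xi}^2v(x)^2\bigr]
  \ \overset{\text{Lemma~\ref{lem:constant}}}{\le}\
  \frac{RB^2}{\nu_k\,m}
\]
\caption{The proof in one line. Here $h=\tilde f-\tilde G$ is the error of the coupling \eqref{eq:coupling}, and $\xi$ is the vector of orthonormal coordinates of a neuron.}
\label{fig:roadmap}
\end{figure}

Inequality \eqref{eq:original} below is the main theorem of \citet{WAG2026}. We obtain it from the stronger bound \eqref{eq:main}, by the three steps in Figure~\ref{fig:roadmap}.

\begin{theorem}[main result: functional bound with an explicit constant]\label{thm:main}
Let $f$ and $G$ be as in Definition~\ref{def:network}. For every width $m\ge1$ and every integer $k>r$,
\begin{equation}\label{eq:main}
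  \Wtwo^{\mathcal C^0(I)}(f,G)\le\binom{r+d}{d}^{1/2}\tau_a^2A^2\sqrt{\frac{M_{4p}}{\nu_k\,m}} .
\end{equation}
In particular, for every effective-rank constant $\nu$,
\begin{equation}\label{eq:original}
  \Wtwo^{\mathcal C^0(I)}(f,G)\le\frac{C^*}{\sqrt m},
  \qquad C^*=(r+1)^d\,\tau_a^2A^2\sqrt{\frac{2M_{4p}}{\nu}} .
\end{equation}
\end{theorem}

Restricting a coupling to a subset of $I$ cannot increase its cost, which gives the following.

\begin{corollary}\label{cor:compact}
Let $T\subset\R^d$ be compact. Both bounds hold for $\Wtwo^{\mathcal C^0(T)}(f,G)$, with the constants of any hyperrectangle $I\supseteq T$.
\end{corollary}

\subsection{Proof Outline}

We state the three lemmas and then deduce the theorem from them. The lemmas are proved in full in Appendix~\ref{app:proofs}.

\paragraph{Whitening.}
The first lemma is Gram--Schmidt in $L^2(\Prob)$, followed by Cauchy--Schwarz.

\begin{lemma}[orthonormal coordinates]\label{lem:white}
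Let $h$ be a random element of $\Poly$ with square-integrable coefficients. There are $N\le R$, a random vector $\xi\in\R^N$ that is a linear function of $h$, and a vector $\psi=(\psi_1,\dots,\psi_N)$ of deterministic, linearly independent elements of $\Poly$, such that $\E[\xi\xi^\top]=\Id$ and, almost surely, $h(x)=\ip{\xi}{\psi(x)}$ for all $x$. Moreover,
\begin{equation}\label{eq:sup}
  \E\sup_{x\in I}h(x)^2\le R\,\sup_{x\in I}\E\bigl[h(x)^2\bigr].
\end{equation}
\end{lemma}

From now on, $N$, $\xi$ and $\psi$ are those of the neuron $v$, so that
\begin{equation}\label{eq:neuron}
  v(x)=\ip{\xi}{\psi(x)},\qquad\E[\xi\xi^\top]=\Id,\qquad K(x,y)=\ip{\psi(x)}{\psi(y)} .
\end{equation}
Here $N\ge1$, because $\phi\ne0$ and $\sigma_w>0$. The vector $\xi$ need not be centred.

\paragraph{Coupling.}
The neurons $v_1,\dots,v_m$ have coordinates $\xi^{(1)},\dots,\xi^{(m)}$, which are independent copies of $\xi$. Take a standard Gaussian vector $Z\in\R^N$, independent of the network, and define
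\begin{equation}\label{eq:coupling}
  S=\frac1m\sum_{i=1}^m\xi^{(i)}\xi^{(i)\top},\qquad
  \tilde f(x)=\ip{\sqrt S\,Z}{\psi(x)}+c,\qquad
  \tilde G(x)=\ip{Z}{\psi(x)}+c .
\end{equation}
The error at $x$ is controlled by the variance of the sample mean $S\psi(x)$.

\begin{lemma}[pointwise error]\label{lem:coupling}
The pair $(\tilde f,\tilde G)$ is a coupling of $f$ and $G$, and for every $x$,
\[
  \E\bigl[(\tilde f(x)-\tilde G(x))^2\bigr]\le\frac1m\,\E\bigl[\norm\xi^2v(x)^2\bigr].
\]
\end{lemma}

\paragraph{The constant.}
Lemmas~\ref{lem:white} and~\ref{lem:coupling} already give the rate. To bring in $\nu_k$, we bound $\norm\xi$ by the values of the neuron on one grid.

\begin{lemma}[one grid suffices]\label{lem:constant}
If $k>r$, then $K[\inputs_k]\ne0$ and, almost surely,
\[
  \norm\xi^2\le\frac1{\nu_k\,k^d}\sum_{y\in\inputs_k}v(y)^2 .
\]
\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:main}.}
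The error $h=\tilde f-\tilde G$ lies in $\Poly$. Its coefficients are square-integrable, since $\E\norm{\sqrt S\,Z}^2=\E\tr S=N$. For $x\in I$, Lemma~\ref{lem:coupling}, Lemma~\ref{lem:constant} and \eqref{eq:fourth} give
\[
  \E\bigl[h(x)^2\bigr]\le\frac1{m\,\nu_k\,k^d}\sum_{y\in\inputs_k}\E\bigl[v(y)^2v(x)^2\bigr]\le\frac{B^2}{\nu_k\,m}.
\]
By \eqref{eq:sup}, the coupling satisfies $\E\sup_{x\in I}h(x)^2\le RB^2/(\nu_k m)$, which proves \eqref{eq:main}. For \eqref{eq:original}, pick one $k>r$ with $\nu_k\ge\nu$, and use $\sqrt R\le(r+1)^{d/2}\le\sqrt2\,(r+1)^d$. \qed

\section{Discussion}\label{sec:discussion}

For a polynomial activation, the network and its limit lie in one finite-dimensional space. They can therefore be coupled as functions from the start, and passing from a single input to the supremum costs at most the square root of the dimension. At fixed degree, this factor $\sqrt R$ is polynomial in $d$, whereas $(r+1)^d$ is exponential. The other quantities in the constant still depend on $d$.

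\paragraph{Sharpness of the rate.}
\citet{WAG2026} ask whether $m^{-1/2}$ is optimal. They point to a lower bound of order $m^{-1}$ from \citet{Favaro2025}, and note that the matching finite-sample upper bounds need an invertible covariance, while $K[\inputs_k]$ is singular on large grids. In the coordinates \eqref{eq:neuron} the covariance is the identity, so a theorem of \citet{CP2025} answers the question.

\begin{proposition}[exact order]\label{prop:sharp}
If $r\ge1$, there are constants $0<C_1\le C_2<\infty$, independent of $m$, such that $C_1/m\le\Wtwo^{\mathcal C^0(I)}(f,G)\le C_2/m$ for all sufficiently large $m$.
\end{proposition}

The deduction is in Appendix~\ref{app:sharp}. Unlike Theorem~\ref{thm:main}, it leaves the main estimate to a cited result, and nothing in Section~\ref{sec:functional} depends on it.

\paragraph{The metric.}
The coupling error lies in $\Poly$, where all norms are equivalent. The rate of Theorem~\ref{thm:main} therefore also holds in $\mathcal C^j(I)$ for every $j$, with a different constant.

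\paragraph{Other activations and deeper networks.}
The proof relies on independent neurons, Gaussian output weights and a finite-dimensional space of paths. It does not cover kernels of infinite rank, such as that of ReLU. Nor does it cover deeper networks, where the neurons of the last hidden layer are dependent.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude (Anthropic).

\begin{thebibliography}{99}

\bibitem[Basteri and Trevisan(2024)]{BT2024}
A.~Basteri and D.~Trevisan.
Quantitative Gaussian approximation of randomly initialized deep neural networks.
\emph{Machine Learning}, 113(9):6373--6393, 2024.

\bibitem[Bonis(2020)]{Bonis2020}
T.~Bonis.
Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem.
\emph{Probability Theory and Related Fields}, 178:827--860, 2020.

\bibitem[Celli and Peccati(2025)]{CP2025}
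L.~Celli and G.~Peccati.
Entropic bounds for conditionally Gaussian vectors and applications to neural networks.
arXiv:2504.08335, 2025.

\bibitem[Eldan et~al.(2021)]{EMS2021}
R.~Eldan, D.~Mikulincer, and T.~Schramm.
Non-asymptotic approximations of neural networks by Gaussian processes.
In \emph{Conference on Learning Theory}, pages 1754--1775, 2021.

\bibitem[Favaro et~al.(2025)]{Favaro2025}
S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin, and G.~Peccati.
Quantitative CLTs in deep neural networks.
\emph{Probability Theory and Related Fields}, 191:933--977, 2025.

\bibitem[Klukowski(2022)]{Klukowski2022}
A.~Klukowski.
Rate of convergence of polynomial networks to Gaussian processes.
In \emph{Conference on Learning Theory}, pages 701--722, 2022.

\bibitem[Lee et~al.(2018)]{Lee2018}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
Deep neural networks as Gaussian processes.
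In \emph{International Conference on Learning Representations}, 2018.

\bibitem[Matthews et~al.(2018)]{Matthews2018}
A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani.
Gaussian process behaviour in wide deep neural networks.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem[Neal(1996)]{Neal1996}
R.~M. Neal.
Priors for infinite networks.
In \emph{Bayesian Learning for Neural Networks}, pages 29--53. Springer, 1996.

\bibitem[Trevisan(2023)]{Trevisan2023}
D.~Trevisan.
Wide deep neural networks with Gaussian weights are very close to Gaussian processes.
arXiv:2312.11737, 2023.

\bibitem[van Hemmen and Ando(1980)]{vHA1980}
J.~L. van Hemmen and T.~Ando.
An inequality for trace ideals.
\emph{Communications in Mathematical Physics}, 76:143--148, 1980.

\bibitem[Wiederhold et~al.(2026)]{WAG2026}
L.~Wiederhold, N.~Ayday, and D.~Ghoshdastidar.
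Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence.
arXiv:2610.18166, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:functional}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
The $R$ coefficients of $h$ span a subspace of $L^2(\Prob)$ of dimension $N\le R$. Let $\xi_1,\dots,\xi_N$ be an orthonormal basis of this subspace. Expanding each coefficient in the basis gives $h=\sum_j\xi_j\psi_j$ almost surely, with $\psi_j=\E[\xi_jh]\in\Poly$. If $\sum_ju_j\psi_j=0$, then $\ip u\xi$ is orthogonal to every coefficient of $h$ and lies in their span, so $u=0$. Thus the $\psi_j$ are linearly independent. Finally, $\norm{\psi(x)}^2=\E[h(x)^2]$ by orthonormality, so Cauchy--Schwarz gives
\[
  \sup_{x\in I}h(x)^2\le\norm\xi^2\,\sup_{x\in I}\E\bigl[h(x)^2\bigr].
\]
Taking expectations and using $\E\norm\xi^2=N\le R$ proves \eqref{eq:sup}.
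\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
By \eqref{eq:neuron}, $\tilde G$ is a centred Gaussian process with covariance $K+\tau_c^2$. Also $f(x)=\ip{F}{\psi(x)}+c$, where $F=m^{-1/2}\sum_i\gamma_i\xi^{(i)}$. Given the neurons and $c$, both $F$ and $\sqrt S\,Z$ have law $\Normal(0,S)$. Hence $\tilde f$ has the law of $f$.

Averaging over $Z$, and then using $\abs{\sqrt s-1}\le\abs{s-1}$ for $s\ge0$ in an orthonormal eigenbasis of $S$, we get
\[
  \E\bigl[(\tilde f(x)-\tilde G(x))^2\bigr]
  =\E\norm{(\sqrt S-\Id)\psi(x)}^2
  \le\E\norm{S\psi(x)-\psi(x)}^2 .
\]
Now $S\psi(x)=\frac1m\sum_iv_i(x)\,\xi^{(i)}$ is the average of $m$ independent copies of $v(x)\xi$, whose mean is $\psi(x)$. The right-hand side therefore equals $\frac1m\bigl(\E[\norm\xi^2v(x)^2]-\norm{\psi(x)}^2\bigr)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Let $\Psi$ be the $k^d\times N$ matrix with rows $\psi(y)^\top$, $y\in\inputs_k$. By \eqref{eq:neuron}, $v[\inputs_k]=\Psi\xi$ and $K[\inputs_k]=\Psi\Psi^\top$. A univariate polynomial of degree at most $r$ with $k>r$ roots is zero. Applying this in one variable at a time shows that no nonzero element of $\Poly$ vanishes on $\inputs_k$. As the $\psi_j$ are linearly independent, $\Psi$ is injective. So $\Psi^\top\Psi$ is positive definite, and its eigenvalues are the nonzero eigenvalues of $\Psi\Psi^\top$. The least of them is $\nu_kk^d$, whence $\norm{v[\inputs_k]}^2=\xi^\top\Psi^\top\Psi\,\xi\ge\nu_kk^d\norm\xi^2$.
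\end{proof}

\begin{remark}[effective-rank constants exist]\label{rem:nu}
The bound \eqref{eq:main} does not need this fact, which we check by Riemann sums as in \citet{WAG2026}. By the last proof, $\nu_k$ is the least eigenvalue of $k^{-d}\sum_{y\in\inputs_k}\psi(y)\psi(y)^\top$. This matrix tends to $\Vol(I)^{-1}\int_I\psi\psi^\top dx$, which is positive definite because the $\psi_j$ are linearly independent polynomials and $I$ has nonempty interior. Hence $\nu_k$ has a positive limit.
\end{remark}

\section{Sharpness of the Rate}\label{app:sharp}

We use the following case of \citet[Theorem~3]{CP2025}. Let $F\in\R^N$ have conditional law $\Normal(0,S)$ given a random matrix $S$, where $\E S=\Id$ and $\E\norm S^8<\infty$. Then the Euclidean quadratic Wasserstein distance satisfies
\begin{equation}\label{eq:cp}
  \Wtwo\bigl(F,\Normal(0,\Id)\bigr)\le C_N\bigl(\E\norm{S-\Id}^8\bigr)^{1/4},
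\end{equation}
with $C_N$ depending only on $N$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Step 1 (upper bound).}
Take $F$ and $S$ as in the proof of Lemma~\ref{lem:coupling}. Each entry of $S-\Id$ is an average of $m$ i.i.d.\ centred variables with moments of all orders. In the expansion of its eighth moment, only terms with at most four distinct indices survive. Thus $\E\norm{S-\Id}^8=O(m^{-4})$, and the right-hand side of \eqref{eq:cp} is $O(m^{-1})$. The map $u\mapsto\ip{u}{\psi(\cdot)}$ from $\R^N$ to $\mathcal C^0(I)$ is Lipschitz, with constant $\max_{x\in I}K(x,x)^{1/2}$. Applying it to a coupling of $F$ with a standard Gaussian vector, and adding the same independent bias $c$ to both functions, gives the upper bound.

\emph{Step 2 (lower bound).}
Fix $x\in I\setminus\{0\}$. Given the neurons, $f(x)$ is centred Gaussian with variance $s_m=\tau_c^2+\frac1m\sum_iv_i(x)^2$. Its mean $s=\E s_m$ is the variance of $G(x)$, and $\E\abs{s_m-s}^3=O(m^{-3/2})$. The function $t\mapsto e^{-t/2}$ has bounded third derivative on $[0,\infty)$, so Taylor's formula gives
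\[
  \E\cos f(x)-\E\cos G(x)=\E e^{-s_m/2}-e^{-s/2}
  =\frac{e^{-s/2}\Var\bigl(v(x)^2\bigr)}{8m}+O(m^{-3/2}).
\]
The variance is positive, since $\phi^2$ is a nonconstant polynomial and $\ip wx+b$ is a non-degenerate Gaussian. The cosine is $1$-Lipschitz, so the left-hand side is at most $\Wtwo^{\mathcal C^0(I)}(f,G)$.
\end{proof}

\end{document}
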